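# Parallel Stochastic Optimization with a Guarantee for Every Agent in Large-Scale Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $I$ agents that jointly minimize a smooth, possibly non-convex expected cost. Each agent controls one block of variables and observes noisy gradients with respect to that block. Standard convergence bounds protect the average agent, but say nothing about a given agent until the number of iterations is polynomial in $I$.

We propose a parallel method under which *every* agent is $\epsilon$-stationary on time average after only $O_\epsilon(\log^2 I)$ iterations. We assume a Lipschitz gradient, bounded convex strategy sets and bounded noise variance. No sparsity, interaction graph or weak coupling is needed, and the agents share only a clock and a random seed.

The rate of the method is optimal. With smoothness constant $L$ and block diameter $D$, the minimax mean-square residual of the worst agent after $T$ iterations is $\Theta(L^2D^2/\log T)$, for all $T$ between $\log^3 I$ and a fixed power of $I$. We also prove that no algorithm, even a centralized one, has a vanishing bound independent of $I$: order $\log I$ iterations are necessary.

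## I. Introduction

Many problems in wireless networks, machine learning and economics have the form

$$\min_{x\in\mathcal X_1\times\cdots\times\mathcal X_I}F(x)=\mathbb E_\zeta[f(x,\zeta)],\tag{1}$$

where agent $l$ controls the block $x_l\in\mathcal X_l$ and the number of agents is very large. Omidvar, Liu, Lau, Tsang and Pakravan [1] sought a method for (1) that is both parallel and fast. In their method, each agent averages its own stochastic gradients and takes a projected step. Their analysis is asymptotic, so it leaves open how long the agents of a large system have to wait.

The answer depends on what the agents are promised. Let $r_l(x)$ measure how far agent $l$ is from stationarity at $x$. Along iterates $x^1,\dots,x^T$, one can try to reduce any of the quantities

$$\frac1I\sum_l\frac1T\sum_k r_l(x^k)^2\ \le\ \max_l\frac1T\sum_k r_l(x^k)^2\ \le\ \frac1T\sum_k\max_l r_l(x^k)^2 .\tag{2}$$

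The first becomes small in a time independent of $I$, but it allows some agents to be neglected throughout. The third asks all agents to be nearly stationary at once, and requires almost $I$ iterations in the worst case. The middle quantity asks each agent to be nearly stationary most of the time. We show that its cost is polylogarithmic in $I$.

The related work falls into three groups.

### A. Stochastic Gradient-Based Algorithms

Gradient averaging for constrained problems goes back at least to Ruszczyński [2]. Yang et al. [3] used it for parallel decomposition, and [1] removed their additional averaging of the iterates. Finite-time rates are known for projected stochastic gradient descent [4] and for its gradient-averaged form [5]. For the Euclidean norm of the full gradient, the standard rates are optimal [6], [7].

These analyses control $\sum_l r_l^2$. Since the range of $F$ and the total noise variance grow with $I$, they bound the middle quantity in (2) by $O(I/\sqrt T)$, or by $O(I/T)$ with exact gradients.

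### B. Guarantees for Individual Agents on Networks

Individual guarantees are known when the interactions have a suitable geometry. Gallay and Slijepčević [8] prove local convergence on time average for extended dissipative systems in at most two space dimensions. Tamuz and Tessler [9] and Babichenko and Tamuz [10] bound the number of moves of each player on graphs of slow growth. The latter paper also shows that such bounds can fail on trees of exponential growth.

Zhou et al. [11] use the middle criterion of (2) for networked Markov potential games. Balliu et al. [12] solve finite-label potential problems on bounded-degree graphs in polylogarithmically many communication rounds, with unlimited local computation. All these results rely on an interaction graph, which Problem (1) need not have.

### C. Learning with Many Players

Alatur, Barakat and He [13] improve the dependence on the number of players in Markov potential games, but it remains polynomial. Goldberg, Marmolejo-Cossío and Wu [14] obtain logarithmic query bounds when each player has influence at most $1/I$ on any other. Their accuracy is a fixed constant, about $1/8$ for binary actions.

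To our knowledge, no earlier method gives every agent of a general smooth problem an arbitrarily small residual in a time subpolynomial in $I$.

### D. Contributions of This Paper

- **A parallel method that serves every agent.** We add one scalar counter per agent to the update of [1]. For any fixed accuracy, the middle quantity in (2) then becomes small in $O(\log^2 I)$ iterations (Theorem 1). The original update can neglect one agent for $\Omega(I)$ iterations (Proposition 1).

- **The minimax rate.** The method attains a worst-agent mean-square residual of order $1/\log T$. We prove a matching lower bound for all randomized algorithms, even with exact gradients and scalar blocks (Theorem 2).

- **An unavoidable dependence on the number of agents.** Every algorithm needs $\Omega(\log I)$ iterations to reach a certain constant accuracy (Theorem 3). A gap between $\log I$ and $\log^2 I$ remains.

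Section II formulates the problem. Section III presents the algorithm and the results, Section IV gives two applications, and Section V concludes. All proofs are in the appendices.

## II. Problem Formulation

Let $I\ge3$ and $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_I$. All norms are Euclidean. We write $\nabla_lF$ for the gradient with respect to $x_l$ and $\Pi_l$ for the projection onto $\mathcal X_l$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Problem structure).**

a) Each $\mathcal X_l$ is a nonempty compact convex subset of a Euclidean space, of diameter at most $D$.

b) $F$ is differentiable, and $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal X$.

**Assumption 2 (Stochastic gradients).** Each iteration makes one query at a point $x\in\mathcal X$ and receives a vector $g=(g_l)$. Conditionally on the past, for every $l$,

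$$\mathbb E\,g_l=\nabla_lF(x),\qquad \mathbb E\|g_l-\nabla_lF(x)\|^2\le L^2D^2 .$$

The variance bound is a normalization. If one sample has variance at most $\sigma^2$ per agent, a mini-batch of size $\lceil\sigma^2/(LD)^2\rceil$ achieves it, and this size does not depend on $I$. The errors of different agents may be arbitrarily correlated.

The **residual** of agent $l$ is the norm of its gradient mapping,

$$r_l(x)=L\,\big\|x_l-\Pi_l\big(x_l-\nabla_lF(x)/L\big)\big\|\in[0,LD].$$

It vanishes exactly when $x_l$ satisfies the first-order optimality condition given the other blocks. We define the **minimax risk**

$$\mathcal E(I,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max_l\ \mathbb E\,r_l(\hat x)^2 .$$

The supremum is over all sets, objectives and oracles satisfying Assumptions 1 and 2. An algorithm knows $L$, $D$ and $\mathcal X$, makes $T$ adaptive queries, and returns any $\hat x\in\mathcal X$. It may be centralized and randomized.

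## III. Proposed Parallel Stochastic Optimization Algorithm

### A. Algorithm Description

Our building block is the update of [1]:

$$h_l\leftarrow(1-\omega_k)h_l+\omega_kg_l,\qquad x_l\leftarrow\Pi_l(x_l-\alpha_kh_l).\tag{3}$$

Each agent also keeps a counter $q_l$ that records how poorly it has been served. Within an epoch, all agents move at first. A common threshold then rises in stages, and each agent stops when the threshold passes its counter. The agents that have been served worst therefore move last.

**Algorithm 1: Gradient averaging with priorities**

*Input:* a point of $\mathcal X$ and an integer $R\ge1$. Set $q_l=0$, $h_l=0$ and

$$J=\lceil\ln I\rceil,\qquad N=\lceil(152e^R)^2\rceil,\qquad P=R(J+1)N .$$

Set $\omega_1=1$ and $\alpha_1=1/L$. For $k\ge2$, set $\omega_k=N^{-1/2}$ and $\alpha_k=\omega_k/(2L)$.

Repeat the following epoch $RJ$ times.

1. Draw a common shift $\beta$ uniformly from $[0,R)$.
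2. For $j=0,1,\dots,J$, run a *stage* of $N$ iterations:
   - Draw a common stopping index $\nu$ uniformly from $\{1,\dots,N\}$.
   - The agents with $q_l\ge\beta+(j-1)R$ apply (3) in parallel for $k=1,\dots,\nu$. No other moves are made in this stage.
3. Hold all blocks fixed for $P$ iterations. Each agent computes the mean $\bar g_l$ of its gradients over this period and sets
$$q_l\leftarrow q_l+D^{-2}\|x_l-\Pi_l(x_l-\bar g_l/L)\|^2 .$$

All common draws are independent and can come from a shared seed. An agent never needs the gradient or the counter of another agent.

### B. Convergence Analysis of the Proposed Method

Algorithm 1 runs for $T_R=R(R+1)J(J+1)N\le Ce^{3R}\ln^2I$ iterations.

**Theorem 1 (Guarantee for every agent).** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy*

$$\mathbb E\Big[\max_l\frac1{T_R}\sum_{k=1}^{T_R}r_l(x^k)^2\Big]\le\frac{91L^2D^2}{R}.\tag{4}$$

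*Consequently, for every $T\ge1$,*

$$\mathcal E(I,T)\le\frac{CL^2D^2}{\ln(2+T/\ln^2I)}.\tag{5}$$

For $\epsilon\le LD$, a mean-square residual of $\epsilon^2$ thus costs $\exp(O(L^2D^2/\epsilon^2))\ln^2I$ iterations. The next theorem shows that the exponential factor is necessary in large systems.

**Theorem 2 (Optimality of the rate).** *If $T\ge2$ and $I\ge600T^8$, then*

$$\mathcal E(I,T)\ge\frac{cL^2D^2}{\ln T}.$$

*This holds even if the gradients are exact and every $\mathcal X_l$ is an interval.*

If $T\ge\ln^3I$, then $T/\ln^2I\ge T^{1/3}$. The two theorems therefore determine the minimax rate.

**Corollary 1.** *For $\ln^3I\le T\le(I/600)^{1/8}$, we have $\mathcal E(I,T)=\Theta(L^2D^2/\ln T)$.*

This rate does not involve $I$, but the time before it applies must grow with $I$.

**Theorem 3 (No size-independent guarantee).** *For all sufficiently large $I$ and all $T\le\frac12\log_2I-3$,*

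$$\mathcal E(I,T)\ge cL^2D^2 .$$

The instances for Theorem 3 have blocks of dimension $O(\log^3 I)$ and a noise variance that tends to zero as $I$ grows.

### C. Comparison with the Existing Methods

Without the counters, update (3) does not have this guarantee.

**Proposition 1.** *For every $I$ there are an instance with exact gradients and an initial point with the following property. Suppose that all agents apply (3) at every iteration, with $\omega_1=1$, any $\omega_k\in[0,1]$ and any $\alpha_k>0$. Then $r_1(x^k)\ge cLD$ whenever $L\sum_{i\le k}\alpha_i\le c\sqrt I$.*

This includes projected gradient descent. For a fixed square-summable step sequence, as in [1], we have $\sum_{i\le k}\alpha_i=O(\sqrt k)$. Agent 1 is then neglected for $\Omega(I)$ iterations.

The maximum and the time average in (4) cannot be exchanged by any method.

**Proposition 2.** *If $1\le T\le cI/\ln I$, then every algorithm has $\mathbb E\max_lr_l(\hat x)^2\ge cL^2D^2$ on some instance with exact gradients and scalar blocks.*

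Several ingredients come from earlier work. The counters are multiplicative weights in the sense of Freund and Schapire [15], and the random threshold is a form of the shifting technique [16]. Caragiannis et al. [17] process the players of a congestion game in phases ordered by cost scale. Our Lemma 1 follows the usual momentum analysis [5]. The new step is Lemma 2, which shows that smoothness alone lets the agents reduce an *arbitrarily weighted* average of their squared residuals.

The lower bounds use the chain principle of [6], of which Proposition 2 is a direct adaptation, and a rarely informative oracle as in [7]. Geometrically weighted constructions are familiar from local search [18] and from [10]. Lemma 5 is a smooth version of the Hirsch–Papadimitriou–Vavasis vector field [19]; see also [20].

## IV. Application Examples of the Proposed Method

**Power control.** Let link $l$ choose a power $x_l\in[0,1]$, and let the cost be the negative sum rate

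$$f(x,G)=-\sum_i\ln\Big(1+\frac{G_{ii}x_i}{1+\sum_{j\ne i}G_{ij}x_j}\Big).$$

Suppose the random nonnegative gain matrix $G$ has all row and column sums at most $\Gamma\ge1$. If $G^\circ$ is its off-diagonal part, then

$$f=\sum_i\ln(1+(G^\circ x)_i)-\sum_i\ln(1+(Gx)_i).$$

The Hessian is a difference of two positive semidefinite matrices of norm at most $\Gamma^2$, and $|\partial_lf|\le\Gamma$. Theorem 1 therefore applies with $L=\Gamma^2$, $D=1$ and one channel sample per iteration. The interference pattern may be dense and may change with every sample.

**Potential games on arbitrary graphs.** Let players with two actions occupy a graph of maximum degree $\Delta$. Each edge has a cost in $[0,1]$ that depends on the actions of its endpoints and is paid by both. Let $x_l$ be the probability that player $l$ takes action 1, and let $F$ be the expected sum of the edge costs.

We may take $L=2\Delta$ and $D=1$. The cost difference between a player's two actions, against the sampled actions of its neighbors, satisfies Assumption 2. By Lemma 3 below, player $l$ gains at most $\frac32r_l(x)$ by deviating.

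Hence the expected largest time-averaged gain is at most $29\Delta/\sqrt R$ after $O(e^{3R}\log^2I)$ rounds. No growth condition is needed, so trees and expanders are included.

## V. Conclusion

In any smooth stochastic problem on a product of bounded convex sets, every agent can be made nearly stationary most of the time in polylogarithmically many parallel iterations. Gradient averaging with one extra counter per agent achieves this at the optimal rate $1/\log T$. Since that rate is slow and unimprovable, polynomial accuracy at a cost polylogarithmic in $I$ requires structure beyond smoothness. We have not determined whether the complexity at fixed accuracy is $\log I$, $\log^2I$, or in between.

## Appendix A. Convergence of the Proposed Algorithm

Replacing $F(x)$ by $aF(x/b)$ and $\mathcal X$ by $b\mathcal X$ multiplies $LD$, the gradients and the residuals by the same factor $a/b$. We may therefore take $L=D=1$ in this appendix. We first prove one lemma about a stage and one about an epoch.

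**Lemma 1.** *Suppose a stage starts from any feasible point and its set of moving agents is $S$. Conditionally on the past, its final point $x^\nu$ satisfies*

$$\mathbb E\sum_{l\in S}r_l(x^\nu)^2\le e^{-R}|S|.$$

*Proof.* Restrict $F$ and all vectors to the blocks in $S$. Let $n=|S|$, so that the feasible set has diameter at most $\sqrt n$. Since $\nu$ is independent of the oracle, we may analyze the unstopped sequence $x^0,\dots,x^{N+1}$. Put

$$\omega=N^{-1/2},\quad\alpha=\omega/2,\quad\xi^k=h^k-\nabla F(x^{k-1}),\quad u^k=(x^{k-1}-x^k)/\alpha,$$

$$\mathcal U=\sum_{k=2}^{N+1}\mathbb E\|u^k\|^2,\qquad\mathcal V=\sum_{k=2}^{N+1}\mathbb E\|\xi^k\|^2 .$$

Let $y$ minimize the restricted objective. The first iterate minimizes $\langle h^1,x-x^0\rangle+\frac12\|x-x^0\|^2$ over the feasible set. Using smoothness twice,

$$\begin{aligned}F(x^1)&\le F(x^0)+\langle\nabla F(x^0),y-x^0\rangle+\tfrac12\|y-x^0\|^2+\langle\xi^1,y-x^1\rangle\\&\le F(y)+n+\sqrt n\,\|\xi^1\|.\end{aligned}$$

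Thus $\mathbb EF(x^1)-F(y)\le2n$.

For $k\ge2$, the projection inequality gives $\langle h^k,x^k-x^{k-1}\rangle\le-\alpha\|u^k\|^2$. Smoothness, Young's inequality and $\alpha\le1/2$ then give

$$F(x^k)\le F(x^{k-1})-\tfrac\alpha4\|u^k\|^2+\tfrac\alpha2\|\xi^k\|^2 .$$

Summing, we obtain

$$\mathcal U\le16n\sqrt N+2\mathcal V.\tag{6}$$

The error $\xi^k$ equals $(1-\omega)(\xi^{k-1}+\nabla F(x^{k-2})-\nabla F(x^{k-1}))$ plus $\omega$ times a conditionally centered noise of variance at most $n$. Hence $\mathbb E\|\xi^2\|^2\le5n$. For $k\ge3$, convexity of the squared norm gives

$$\mathbb E\|\xi^k\|^2\le(1-\omega)\mathbb E\|\xi^{k-1}\|^2+\frac{\alpha^2}{\omega}\mathbb E\|u^{k-1}\|^2+\omega^2n .$$

Summing yields $\mathcal V\le6n\sqrt N+\mathcal U/4$. With (6), this gives $\mathcal V\le20n\sqrt N$ and $\mathcal U\le56n\sqrt N$.

For a feasible $x$ and any vector $g$, the function $a\mapsto\|x-\Pi(x-ag)\|/a$ is nonincreasing on $a>0$ [21, Lemma 2.2]. Since projections are nonexpansive, it follows that

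$$\Big(\sum_{l\in S}r_l(x^{k-1})^2\Big)^{1/2}\le\|u^k\|+\|\xi^k\|\qquad(k\ge2).$$

The expectation in the lemma is therefore at most $2(\mathcal U+\mathcal V)/N\le152n/\sqrt N\le e^{-R}n$. ∎

**Lemma 2.** *Let an epoch start with counters $(q_l)$, and let $y$ be the point held in its Step 3. Conditionally on the past,*

$$\mathbb E\sum_le^{q_l}r_l(y)^2\le\frac4R\sum_le^{q_l}.$$

*Proof.* First condition on $\beta$. Put $\tau_j=\beta+(j-1)R$ and $S_j=\{l:q_l\ge\tau_j\}$. These sets decrease with $j$. Each epoch adds a number in $[0,1]$ to each counter, so $0\le q_l<RJ$. Hence $S_0$ contains all agents and $S_{J+1}$ is empty.

Let $x^{(j)}$ be the final point of stage $j$. Only agents in $S_{j+1}$ move later in the epoch, so

$$\|\nabla F(y)-\nabla F(x^{(j)})\|^2\le\|y-x^{(j)}\|^2\le|S_{j+1}|.\tag{7}$$

An agent $l\in S_j\setminus S_{j+1}$ has $y_l=x_l^{(j)}$, and therefore

$$r_l(y)\le r_l(x^{(j)})+\|\nabla_lF(y)-\nabla_lF(x^{(j)})\|.$$

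It also has $q_l<\tau_{j+1}$. Lemma 1 and (7) now give

$$\begin{aligned}\mathbb E\Big[\sum_{l\in S_j\setminus S_{j+1}}e^{q_l}r_l(y)^2\,\Big|\,\beta\Big]&\le2e^{\tau_{j+1}}\big(e^{-R}|S_j|+|S_{j+1}|\big)\\&=2e^{\tau_j}|S_j|+2e^{\tau_{j+1}}|S_{j+1}|.\end{aligned}$$

The sum over $j$ is at most $4\sum_{j=0}^Je^{\tau_j}|S_j|$. Finally, $\tau_j$ is uniform on $[(j-1)R,jR)$, and these intervals are disjoint. Thus

$$\mathbb E\sum_{j=0}^Je^{\tau_j}|S_j|\le\sum_l\frac1R\int_{-\infty}^{q_l}e^u\,du=\frac1R\sum_le^{q_l}.\qquad\blacksquare$$

### A. Proof of Theorem 1

Let $y^t$ be the point held in epoch $t$, and let $z_{l,t}\in[0,1]$ be the increment of $q_l$ in that epoch. Let $\mu_{l,t}$ be the conditional mean of $z_{l,t}$ given the history before the holding period.

We have $|\sqrt{z_{l,t}}-r_l(y^t)|\le\|\bar g_l-\nabla_lF(y^t)\|$. The right side has conditional mean square at most $1/P\le1/R$. Hence

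$$\mu_{l,t}\le2r_l(y^t)^2+2/R,\qquad r_l(y^t)^2\le2\mu_{l,t}+2/R.\tag{8}$$

Since $e^z\le1+2z$ on $[0,1]$, Lemma 2 and (8) show that one epoch multiplies $\mathbb E\sum_le^{q_l}$ by at most $1+20/R$. After $RJ$ epochs, this expectation is at most $Ie^{20J}\le e^{21J}$. Jensen's inequality gives

$$\mathbb E\max_l\sum_tz_{l,t}\le21J.$$

Next, $e^{-z}\le1-z/2$ on $[0,1]$. So $\exp(\mu_{l,t}/2-z_{l,t})$ has conditional mean at most one. Multiplying over $t$, summing over $l$ and applying Jensen's inequality again,

$$\mathbb E\max_l\sum_t(\mu_{l,t}/2-z_{l,t})\le\ln I\le J.$$

The last two bounds give $\mathbb E\max_l\sum_t\mu_{l,t}\le44J$. By (8),

$$\mathbb E\max_l\frac1{RJ}\sum_tr_l(y^t)^2\le\frac{90}R .$$

The stages occupy a fraction $1/(R+1)$ of each epoch, and $r_l\le1$ always. This proves (4).

For (5), choose the largest $R$ with $T_R\le T$ and return a uniformly random iterate. Then $T<T_{R+1}$ implies $\ln(2+T/\ln^2I)\le CR$. If there is no such $R$, then $T/\ln^2I\le C$ and the trivial bound $r_l\le1$ suffices. ∎

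## Appendix B. Proofs of the Lower Bounds

By rescaling, it suffices to construct instances in which $L$ and $D$ are absolute constants. Their block gradients will also be bounded by absolute constants. Agents that a construction does not use have no effect on $F$. We first give three lemmas.

Define the **gap** of agent $l$ as $\operatorname{gap}_l(x)=\max_{y\in\mathcal X_l}\langle\nabla_lF(x),x_l-y\rangle$.

**Lemma 3.** $\operatorname{gap}_l(x)\le\big(D+\|\nabla_lF(x)\|/L\big)\,r_l(x)$.

*Proof.* Write $g=\nabla_lF(x)$ and $x^+=\Pi_l(x_l-g/L)$. For $y\in\mathcal X_l$, the projection inequality gives

$$\langle g,x^+-y\rangle\le L\langle x_l-x^+,x^+-y\rangle\le Dr_l(x).$$

Add $\langle g,x_l-x^+\rangle\le\|g\|r_l(x)/L$. ∎

In our instances, a set of agents whose mean gap is at least a constant therefore has mean squared residual at least a constant.

For the next lemma, let $\mathcal X=[0,1]^I$ and divide the agents into disjoint groups. Draw $K$ independent uniform binary strings $\pi_1,\dots,\pi_K$, each indexed by one group. Several strings may use the same group. If $\pi_j$ is indexed by the group $V$, define its **agreement**

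$$z_j(x)=1-\frac1{|V|}\sum_{l\in V}|x_l-\pi_{j,l}|\in[0,1].$$

This is an affine function on the cube.

Fix smooth functions $\kappa$ and $\psi$ with the following properties:

- $\kappa=0$ on $(-\infty,0.8]$, $\kappa=1$ on $[0.95,\infty)$, and $0\le\kappa'\le7$.
- $\psi=0$ on $(-\infty,0.6]$, $\psi'=1$ on $[0.8,\infty)$, and $0\le\psi'\le1$.

When $F$ is written as a function of the agreements, we call $f_j=-|V|^{-1}\partial F/\partial z_j$ the **force** on $z_j$.

**Lemma 4.** *Suppose every group has at least $M=\lceil50\ln(4K^2)\rceil$ agents. Let $F$ be a linear combination of products of factors $z_j$, $\kappa(z_j)$ and $\psi(z_j)$. Suppose every product containing a plain factor $z_j$ with $j\ge2$ also contains $\kappa(z_{j-1})$. Then:*

*a) An algorithm making $T<K$ exact queries has $z_K(\hat x)\le0.6$ with probability at least $3/4$.*

*b) With probability at least $3/4$, the strings are separated: at every $x$, at most one agreement in each group exceeds $0.8$.*

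*c) The mean gap in the group of $z_j$ is at least $(f_j-\sum_i|f_i|)(1-z_j)$, where $i$ ranges over the other strings of that group.*

*Proof.* a) Let $F_t$ consist of the products that involve only indices at most $t$. Consider an auxiliary run in which query $x^t$ is answered using $F_t$, and call its output $x^{T+1}$. Then $x^t$ is independent of $\pi_j$ for $j\ge t$.

For such $j$, Hoeffding's inequality gives $\mathbb P(z_j(x^t)>0.6)\le e^{-M/50}$. With probability at least $3/4$, none of these at most $K^2$ events occurs. In that case, each product in $F-F_t$ contains a factor that vanishes at $x^t$ together with its gradient. By induction, the auxiliary run equals the real run.

b) By Hoeffding's inequality, with probability at least $3/4$ any two strings of the same group differ in at least a fraction $0.4$ of their positions. Their agreements then sum to at most $1.6$.

c) Moving the group from $x$ to $\pi_j$ increases $z_j$ by $1-z_j$. It changes each other agreement by at most $1-z_j$ in absolute value. Use this move in the definition of the gap. ∎

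The last lemma provides a non-gradient vector field whose equilibria are hidden. Let $\mathcal B$ be the closed ball of radius 2 about the origin in $\mathbb R^M$, where $M$ is now arbitrary.

**Lemma 5.** *To every list $e_1,\dots,e_K$ of distinct coordinate vectors, $K\ge3$, one can assign a smooth field $v_K:\mathcal B\to\mathbb R^M$ such that:*

*a) $v_K$ and its first two derivatives are bounded by an absolute constant.*

*b) Suppose $1\le k\le K-2$ and $\langle y,e_j\rangle\le1/4$ for all $k<j\le K$. Then $v_K$ agrees near $y$ with the field $v_{k+2}$ of the list $e_1,\dots,e_{k+2}$. Moreover,*

$$2\|v_K(y)\|-\langle v_K(y),y\rangle\ge c .$$

*Proof.* Work in $\mathbb R^M\oplus\ell^2$, and let $e_{K+1},e_{K+2},\dots$ be an orthonormal basis of the second summand. Fix a smooth function $\theta$ that is zero on $(-\infty,0]$, is one on $[1,\infty)$, and has positive derivative on $(0,1)$. Choose it with $\theta(1/4)=1/3$ and $\theta(1/2)=0.9$. Define the curve

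$$\gamma(t)=(4-3\theta(t))e_1+\sum_{j\ge1}\theta(t-j/2)(e_{j+1}-e_j),\qquad t\ge1/4 .$$

The curve first runs straight from $3e_1$ to $1.3e_1$. For $t\ge1/2$ its norm is at most $1.3$. Its first coordinate never increases. Its coordinates are nonnegative, sum to at least one, and are supported on at most three consecutive indices. Its derivatives of any fixed order are uniformly bounded.

Given $s<t$, choose $j\ge0$ with $s-j/2\in[1/4,3/4]$. The sum of the coordinates with index greater than $j$ changes by at least $c\min(t-s,1)$ in absolute value between $s$ and $t$. Since $\gamma(t)-\gamma(s)$ has at most six nonzero coordinates,

$$\|\gamma(t)-\gamma(s)\|\ge c\min(t-s,1).$$

In particular, $\|\gamma'\|\ge c$.

Take a small absolute constant $\rho\le1/40$. For $y\in\mathcal B$ within $4\rho$ of the curve, all parameters with $\|y-\gamma(t)\|\le4\rho$ lie in an interval of length $O(\rho)$, away from $t=1/4$. On this interval, $\frac12\|y-\gamma(t)\|^2$ has second derivative $\|\gamma'\|^2-\langle y-\gamma,\gamma''\rangle\ge c$. The nearest parameter $t(y)$ is therefore unique. By the implicit function theorem, it is smooth with uniformly bounded first and second derivatives.

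Let $d$ be the distance from $y$ to the curve. When $d<4\rho$, let $n=y-\gamma(t(y))$ and let $w$ be the unit tangent at $\gamma(t(y))$, so that $n\perp w$. With $\theta_i=\theta(d/\rho-i)$, set

$$v(y)=\begin{cases}w,&d\le\rho,\\ \cos(\pi\theta_1)\,w-\sin(\pi\theta_1)\,n/d,&\rho\le d\le2\rho,\\ -(1-\theta_2)w+\theta_2e_1,&2\rho\le d\le3\rho,\\ e_1,&d\ge3\rho.\end{cases}$$

The pieces join smoothly. Let $v_K$ be the projection of $v$ onto $\mathbb R^M$. This gives a).

Every point of the curve has a coordinate of at least $1/3$, and $1/3-3\rho>1/4$. Under the hypothesis of b), the curve points that affect $v$ near $y$ therefore lie in the span of $e_1,\dots,e_{k+2}$, as do their tangents. Hence $v=v_K=v_{k+2}$ near $y$.

It remains to prove the inequality. Since $\langle w,e_1\rangle\le0$, we have $\|v\|\ge1/\sqrt2$ everywhere. There are three cases.

- If $\|y\|\le3/2$, then $2\|v\|-\langle v,y\rangle\ge\|v\|/2$.
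- If $d\ge3\rho$, then $v=e_1$. The point $2e_1$ lies on the curve, so $9\rho^2\le\|y-2e_1\|^2\le4(2-\langle y,e_1\rangle)$.
- Otherwise, the nearest point lies on the initial straight segment. Then $w=-e_1$ and $y=y_1e_1+n$ with $y_1>0$. If $d\le\rho$, then $\langle v,y\rangle<0$. If $d>\rho$, then $v=ae_1-bn$ with $b\ge0$, so $\langle v,y\rangle\le\|v\|\sqrt{4-\rho^2}$.

Each case gives a positive absolute lower bound. ∎

### A. Proof of Theorem 2

The instance forces the algorithm to traverse a binary tree while reusing only $O(\log T)$ groups of agents.

*Construction.* Let $H=\lfloor\log_2T\rfloor$ and $K=2^{H+2}-3$, so that $T<K\le4T$. Take $M$ from Lemma 4 and put $n_i=M\cdot128^{H-i}$. Create an $a$-group of size $n_i$ for each $0\le i\le H$. Create a $b$-group and a $d$-group of size $n_i$ for each $0\le i<H$. These $3H+1$ groups use at most $4MT^7\le600T^8$ agents.

The nodes of the tree are the binary words $s$ of length $|s|\le H$. Each node has one string on each group of depth $|s|$. Denote the corresponding agreements by $a_s$, $b_s$ and $d_s$; leaves have only $a_s$. There are $K$ strings in total.

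Put $\delta_s=\kappa(a_s)$ for a leaf and $\delta_s=\kappa(a_s)\kappa(d_s)$ otherwise. Define

$$\begin{aligned}-F=16n_0a_\emptyset+\sum_{|s|<H}n_{|s|+1}\Big\{&\kappa(a_s)\big[128\psi(b_s)+16(1-\kappa(b_s))a_{s0}+16\kappa(b_s)a_{s1}\big]\\&+\delta_{s0}b_s+\delta_{s1}d_s\Big\}.\end{aligned}$$

Order the strings recursively: first $a_s$, then the subtree of $s0$, then $b_s$, then the subtree of $s1$, and finally $d_s$. In this order, $F$ satisfies the hypothesis of Lemma 4, and the last agreement is $d_\emptyset$.

*Smoothness.* Assume that the strings are separated. At any point, at most two summands of each depth have nonzero derivatives. A summand of depth $i$ is $n_{i+1}$ times a fixed smooth function of at most seven agreements of depths $i$ and $i+1$.

A displacement $u$ changes an agreement on a group $V$ by at most $\|u_V\|/\sqrt{|V|}$. Summing over depths gives $|\nabla^2F(x)[u,u]|\le C\|u\|^2$. The same count gives $|\partial_lF|\le C$.

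*The forces.* Direct differentiation gives the following facts.

1. The force on $a_t$ is a driving term plus a remainder. The driving term is $16$ for $t=\emptyset$, is $16\kappa(a_s)(1-\kappa(b_s))$ for $t=s0$, and is $16\kappa(a_s)\kappa(b_s)$ for $t=s1$. The remainder is nonnegative, is at most $7(1+1/8)+7<15$, and vanishes unless $a_t>0.8$.
2. The force on $b_s$ is $\kappa(a_s)\big[\psi'(b_s)+\frac18\kappa'(b_s)(a_{s1}-a_{s0})\big]+\delta_{s0}/128$.
3. The force on $d_s$ is $\delta_{s1}/128$ plus a nonnegative term that vanishes when $\kappa(a_s)=0$.

*Claim.* If the strings are separated and every group has mean gap less than $1/2560$, then $d_\emptyset>0.95$.

Call an agreement *dominant* if its force exceeds, by at least $1/128$, the sum of the absolute values of the other forces in its group. By Lemma 4c) and the hypothesis of the claim, every dominant agreement exceeds $0.95$.

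We first construct a path from the root to a leaf along which $a_s>0.95$. The root's agreement is dominant. Suppose $a_s>0.95$ at an internal node. By separation, $\kappa(a_{s'})=0$ for all other nodes of that depth.

If $b_s\in[0.8,0.95]$, its force is at least $1/8$, while the other forces in its group total at most $1/128$. It would then be dominant, a contradiction. So either $b_s<0.8$, and we choose the child $s0$, or $b_s>0.95$, and we choose $s1$.

The chosen child has driving term $16$, and all other nodes of its depth have driving term zero. At most one of them has a nonzero remainder. The chosen child's $a$-agreement is therefore dominant, and the path continues.

We now show from the leaf upward that $\delta=1$ along the path. This holds at the leaf. Let $t$ be the chosen child of $s$, and suppose $\delta_t=1$. By separation, $\delta_{t'}=0$ for all other nodes of the depth of $t$.

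If $t=s0$, then $b_s<0.8$, the force on $b_s$ is at least $1/128$, and the other forces in its group vanish. This makes $b_s$ dominant, a contradiction. Hence $t=s1$. The force on $d_s$ is then at least $1/128$, and the other forces in its group vanish. So $d_s>0.95$ and $\delta_s=1$. At the root, this proves the claim.

*Conclusion.* By Lemma 4, with probability at least $1/2$ the strings are separated and $d_\emptyset(\hat x)\le0.6$. On this event some group has mean gap at least $1/2560$. By Lemma 3 and averaging, there is a fixed separated choice of strings for which

$$\sum_{\text{groups }V}\frac1{|V|}\sum_{l\in V}\mathbb E\,r_l(\hat x)^2\ge c .$$

Some agent therefore has $\mathbb E\,r_l(\hat x)^2\ge c/(3H+1)$. ∎

### B. Proof of Theorem 3

We hide the agents in layers. Layers that the algorithm cannot yet distinguish will all feel the field of Lemma 5, although $F$ is an ordinary scalar objective.

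*Construction.* Let $m=\lfloor\frac12\log_2I\rfloor$, so that $T+1\le m-1$. Put $K=2m+1$ and $M=K+1000m^2K$. Every agent has strategy set $\mathcal B\subset\mathbb R^M$. Choose a uniformly random list of distinct coordinate vectors $e_1,\dots,e_K$, and let $v=v_K$.

Let $U_1$ be a fixed set of $4^m$ agents. Independently of the list, let $U_{i+1}$ be a uniformly random half of $U_i$ for $i<m$, and let $U_{m+1}=\emptyset$. The layers are $V_i=U_i\setminus U_{i+1}$. Write $N_i=|U_i|$ and $n_i=|V_i|$, and note that $N_m>\sqrt I$.

Let $y_i$ and $\bar y_i$ be the means of the blocks over $V_i$ and $U_i$, respectively. With $y_0=0$, define

$$F(x)=-\sum_{i=1}^mN_i\,\langle v(y_{i-1}),\,y_i-y_{i-1}\rangle .$$

We have $N_i\le2n_i$ and $N_{i+1}\le n_i$. A displacement $u$ changes $y_i$ by at most $\|u_{V_i}\|/\sqrt{n_i}$. Lemma 5a) therefore bounds the Hessian of $F$ by an absolute constant.

For $l\in V_i$, the gradient $\nabla_lF(x)$ equals

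$$\Gamma_i(y)=-\frac{N_i}{n_i}v(y_{i-1})+\frac{N_{i+1}}{n_i}\Big[v(y_i)-v'(y_i)^{\mathsf T}(y_{i+1}-y_i)\Big],$$

where $v'$ is the Jacobian and the second term is absent for $i=m$. These maps are bounded and Lipschitz, with absolute constants. Since $N_i-N_{i+1}=n_i$,

$$\Gamma_i(y)=-v(z)\quad\text{when all layer means appearing in }\Gamma_i\text{ equal }z.\tag{9}$$

*The oracle.* Let $\eta=I^{-1/6}$. For a query $x$, let $s=s(x)$ be the least index in $\{1,\dots,m\}$ such that

$$\|\bar y_{i+1}-\bar y_i\|\le\eta\quad\text{for all }s\le i<m.\tag{10}$$

Set $\tilde y_i=y_i$ for $i<s$ and $\tilde y_i=\bar y_s$ for $i\ge s$. Since $y_i=2\bar y_i-\bar y_{i+1}$ for $i<m$ and $y_m=\bar y_m$, we have $\|\tilde y_i-y_i\|\le m\eta$ for every $i$.

Put $\tilde g_l=\Gamma_i(\tilde y)$ for $l\in V_i$. Then

$$\|\tilde g_l-\nabla_lF(x)\|\le Cm\eta.\tag{11}$$

The oracle returns $\tilde g+10m\,\xi\,(\nabla F(x)-\tilde g)$, where $\xi$ is a fresh Bernoulli variable of mean $1/(10m)$. It is unbiased, with variance $O(m^3\eta^2)=o(1)$ per agent. Assumption 2 thus holds for large $I$. By (9), all agents of $U_{s+1}$ have the same value $\tilde g_l=-v(\bar y_s)$.

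*An auxiliary run.* Answer query $x^t$ with $\tilde g$, making two changes. Use $v_{2t+1}$ in place of $v$, and determine $s\le t$ by testing (10) only for $i<t$. This answer depends only on the query, on $U_1,\dots,U_{t+1}$ and on $e_1,\dots,e_{2t+1}$. Call the output $x^{T+1}$, and define its $s$ and $\tilde y$ in the same way.

Apart from the algorithm's own randomness, $x^t$ and its points $\tilde y_i$ depend only on $U_1,\dots,U_t$ and $e_1,\dots,e_{2t-1}$. Consider the following three conditions.

1. For each $t\le T+1$, the point $x^t$ satisfies $\|\bar y_{i+1}-\bar y_i\|\le\eta$ for $t\le i<m$.
2. For each $t\le T+1$, all its points $\tilde y_i$ satisfy $\langle\tilde y_i,e_j\rangle\le1/4$ for $2t-1<j\le K$.
3. All $T$ Bernoulli variables of the real oracle are zero.

For $t\le i<m$, the mean $\bar y_{i+1}$ comes from sampling $U_i$ without replacement. Hence $\mathbb E\|\bar y_{i+1}-\bar y_i\|^2\le4/\sqrt I$, and the first condition fails with probability at most $4m^2I^{-1/6}$.

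A point of $\mathcal B$ has at most 64 coordinates above $1/4$. The second condition therefore fails with probability at most $64m^2K/(M-K)=0.064$. The third fails with probability at most $0.1$.

For large $I$, all three conditions hold with probability at least $1/2$. In that case, (10), Lemma 5b) and induction show that the auxiliary and real runs coincide.

*Conclusion.* On this event the output has $s\le m-1$. By (9) and (11), every $l\in V_m$ satisfies $\|\nabla_lF(\hat x)+v(\bar y_s)\|\le Cm\eta$. Also $\|y_m-\bar y_s\|\le m\eta$. By Lemma 5b), for large $I$ the mean gap over $V_m$ is at least

$$2\|v(\bar y_s)\|-\langle v(\bar y_s),\bar y_s\rangle-Cm\eta\ge c .$$

Lemma 3 gives $\mathbb E\big[n_m^{-1}\sum_{l\in V_m}r_l(\hat x)^2\big]\ge c$. By averaging, we can fix the layers and the list, and then an agent $l\in V_m$, so that $\mathbb E\,r_l(\hat x)^2\ge c$. ∎

### C. Proof of Proposition 1

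Agent 1 has the unit ball, with coordinates indexed by $j=0,\dots,\lceil\sqrt I\rceil$. The other agents have the interval $[0,1]$. Put $u=(I-1)^{-1/2}\sum_{l\ge2}x_l$.

Let $\chi_j(u)=\cos^2(\pi(u-j)/2)$ for $|u-j|\le1$, and let $\chi_j(u)=0$ otherwise. Then $\chi(u)$ is a probability vector with at most two nonzero entries. Its derivative is Lipschitz and has norm at most $\pi/\sqrt2$. Take

$$F(x)=-u-\tfrac1{10}\langle x_1,\chi(u)\rangle,\qquad x^0=0 .$$

The smoothness constant of $F$ is absolute, and $-\partial F/\partial u\in[3/4,5/4]$.

The vector $h^k$ is a convex combination of past gradients. As long as $\frac54\sum_{i\le k}\alpha_i\le\sqrt{I-1}$, the scalar agents remain equal, their projections are inactive, and $u^k-u^{k-1}\ge\frac34\alpha_k$.

Suppose $\chi_j(u^k)>0$, and let $k_0$ be the first index with $u^{k_0}>j-1$. The $j$th coordinate of $x_1^{k_0}$ is zero. Projection onto the ball only shrinks coordinates, so

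$$|x_{1,j}^k|\le\frac1{10}\sum_{i=k_0+1}^k\alpha_i\le\frac2{15}(u^k-u^{k_0})\le\frac4{15}.$$

Therefore

$$\operatorname{gap}_1(x^k)=\tfrac1{10}\big(\|\chi(u^k)\|-\langle x_1^k,\chi(u^k)\rangle\big)\ge\tfrac1{10}\Big(\tfrac1{\sqrt2}-\tfrac4{15}\Big)>\tfrac1{25}.$$

Lemma 3 and rescaling complete the proof. ∎

### D. Proof of Proposition 2

Apply Lemma 4 with $K=T+1$ groups of $M$ agents and one string per group. The hypothesis on $T$ ensures that $KM\le I$. Take

$$F=-M\Big(z_1+\sum_{j=2}^K\kappa(z_{j-1})z_j\Big).$$

Its Hessian and its partial derivatives are bounded by absolute constants.

With probability at least $3/4$, the output has $z_K\le0.6$. The first index $j$ with $z_j\le0.95$ then has force at least one, so its group has mean gap at least $1/20$. Lemma 3 and averaging over the strings give the result. ∎
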